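# A Gordon Theorem for Sequential Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential random projection, each input is chosen after the earlier columns of the projection matrix have been seen. The sequential Johnson–Lindenstrauss lemma of Li (2024) preserves the norm of one such sequence. We determine how many dimensions preserve the norms of an entire function class, which may be infinite and nonlinear. Gordon's theorem survives adaptivity, up to an absolute constant, once the Gaussian width is replaced by the sequential Gaussian width of online learning. No logarithm of the horizon is lost, and no entropy assumption is made. For Gaussian projections, the resulting dimension is also necessary for every star-shaped class. The proof combines a sequential Sudakov inequality with a Gaussian bridge that reduces products of two sketches to a scalar martingale.

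## 1 Introduction

The Johnson–Lindenstrauss (JL) lemma says that a random matrix $\Pi=(z_1,\dots,z_T)\in\mathbb R^{M\times T}$ nearly preserves the norm of a fixed vector. Most applications need this for infinitely many vectors at once. Gordon's theorem [8] gives the answer: a subset of the unit sphere with Gaussian width $w$ is preserved up to error $\varepsilon$ once $M\gtrsim (1+w^2)/\varepsilon^2$. Together with its sub-Gaussian extensions [10, 15, 18], it accounts for subspace embeddings, restricted isometries and sketched regression.

### 1.1 Sequential random projection of a function class

Agents that track their uncertainty incrementally draw one column $z_t$ per round and reuse it afterwards. Their next input $x_t$ then depends on $z_1,\dots,z_{t-1}$. Li [13] proved a JL lemma for one scalar sequence in this setting. An agent with a class $\mathcal F$ of models needs the stronger statement
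$$
\Big\|\sum_{s\le t}f(x_s)z_s\Big\|^2\approx\sum_{s\le t}f(x_s)^2\qquad\text{for all } f\in\mathcal F \text{ and } t\le T. \tag{1}
$$
For linear functions on $\mathbb R^p$, a net over the parameter shows that $M=O(p\log T)$ suffices [14]. The same order suffices for the anti-concentration needed by ensemble sampling with Gaussian perturbations [9]. That paper leaves nonlinear models and non-Gaussian perturbations open. We ask which property of a general class determines the dimension in (1).

**The challenges.**

- *The classical width is the wrong parameter.* The set being projected depends on $\Pi$. Threshold functions need $O(\log T)$ dimensions on fixed inputs and $\Omega(T)$ on adaptive ones (Example 3). Bounds for dependent matrices acting on a fixed set [3] do not cover this.
- *The classical proofs do not transfer.* They use Gaussian comparison or the majorizing measure theorem. With adaptive inputs, the sums in (1) are not jointly Gaussian. Sequential chaining [4, 20] is known to match the sequential complexity only up to powers of $\log T$, or under regularity assumptions.

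**Contributions.**

1. **A sequential Gordon theorem.** The error in (1) is controlled by the width of a game with one scalar Gaussian per round, although the inputs may react to all $M$ coordinates (Theorem 1). This holds for Gaussian columns and for all columns allowed in [13].
2. **The optimal dimension for each class.** A localized width gives matching upper and lower bounds (Theorem 2).
3. **Anti-concentration for general classes.** The same dimension suffices for a constant fraction of the coordinates to be optimistic, with Gaussian or Rademacher entries (Corollary 1).

Several ingredients have earlier sources. Sequential complexities and their value functions come from [19, 20], and random (fractional) covers from [1, 4]. Lemma 1 is a sequential form of the bound on the Wills functional [25], whose relation to coding and metric entropy is studied in [16]. Pairing Sudakov's inequality with a crude bound on the remainder goes back to [17]. The final scaling argument for star-shaped classes is standard, and stopping at the first violation is the device of [13].

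## 2 Probabilistic formalism & statements

### 2.1 Probabilistic formalism

Fix a horizon $T$ and an input set $\mathcal X$. We take $\mathcal X$ countable to avoid measurability questions. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Definition 1 (Rules and environments).** A *rule* $f$ is a sequence of bounded functions $f_t:\mathcal X^t\to\mathbb R$, $t\le T$. A *class* is a nonempty set of rules. An *environment* is a probability space with a filtration $(\mathcal H_t)$ and inputs $x_t\in\mathcal X$ that are predictable, that is, $\mathcal H_{t-1}$-measurable. Along the inputs we write
$$
f_t=f_t(x_1,\dots,x_t),\qquad \|f\|_t^2=\sum_{s\le t}f_s^2,\qquad \|f\|=\|f\|_T .
$$
An adapted sequence is *fresh* if its $t$-th term is independent of $\mathcal H_{t-1}$.

The main case is $f_t=f(x_t)$. Allowing dependence on the history lets us stop rules below.

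**Definition 2 (Admissible columns).** An adapted sequence $z_t\in\mathbb R^M$ is *admissible* in either of two cases.

- **(U)** Almost surely $\|z_t\|=1$ and $\mathbb E[e^{\langle v,z_t\rangle}\mid\mathcal H_{t-1}]\le e^{c_0\|v\|^2/(2M)}$ for all $v$, where $c_0\ge1$.
- **(G)** The $z_t$ are fresh $N(0,I_M/M)$ vectors. We then put $c_0=1$.

The *sketch* of $f$ is $S_t(f)=\sum_{s\le t}f_sz_s$.

Case (U) is the hypothesis of [13]. It includes uniform vectors on the sphere and on $\{\pm M^{-1/2}\}^M$, with $c_0=1$.

**Definition 3 (Sequential Gaussian width).** Let
$$
W(\mathcal F)=\sup\ \mathbb E\sup_{f\in\mathcal F}\sum_{t\le T}f_tg_t .
$$
The outer supremum is over all environments carrying a fresh sequence $g_t\sim N(0,1)$.

**Definition 4 (Local dimension).** The rule $f$ *stopped at radius* $r$ is $f^{(r)}_t=f_t\mathbf 1\{\|f\|_t\le r\}$. Put
$$
\mathcal F_r=\{f^{(r)}:f\in\mathcal F\},\qquad d_{\mathcal F}(r)=W(\mathcal F_r)^2/r^2 .
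$$
A class is *star-shaped* if it contains $\alpha f$ whenever it contains $f$ and $\alpha\in[0,1]$.

### 2.2 Embedding theorems for sequential random projection

**Theorem 1 (Sequential Gordon theorem).** Let $\mathcal F$ be any class, $r>0$ and $\delta\in(0,1)$. In every environment with admissible columns, the following holds with probability at least $1-\delta$. For all $t\le T$ and all $f\in\mathcal F$ with $\|f\|_t\le r$,
$$
\Big|\,\|S_t(f)\|-\|f\|_t\Big|\le Cc_0\,\frac{W(\mathcal F)+r\sqrt{\log(2/\delta)}}{\sqrt M}. \tag{2}
$$

**Remark 1.** If $\mathcal X$ is a single point, then $\mathcal F$ is a subset of $\mathbb R^T$ and $W$ is its Gaussian width. Inequality (2) is then the classical matrix deviation inequality [15, 18].

For relative error we follow [13] and begin with an extra column $z_0$ whose coefficient $r$ is fixed. The goal is
$$
(1-\varepsilon)(r^2+\|f\|_t^2)\le\|rz_0+S_t(f)\|^2\le(1+\varepsilon)(r^2+\|f\|_t^2)\quad\text{for all } f\in\mathcal F,\ 0\le t\le T. \tag{3}
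$$

**Theorem 2 (Optimal dimension).** Let $r>0$, $0<\varepsilon\le1/2$ and $0<\delta\le c$. Put
$$
M^*=\frac{d_{\mathcal F}(r)+\log(1/\delta)}{\varepsilon^2}.
$$

1. If $\mathcal F$ is star-shaped and $M\ge Cc_0^2M^*$, then (3) holds with probability at least $1-\delta$ in every environment with admissible columns $z_0,\dots,z_T$.
2. For any class $\mathcal F$, if (3) holds with probability at least $1-\delta$ in every environment with Gaussian columns, then $M\ge cM^*$.

**Corollary 1 (Exceedance frequencies).** Let $\mathcal F$ be star-shaped. Let the $z_t$ be fresh, and either $N(0,I_M/M)$ or uniform on $\{\pm M^{-1/2}\}^M$. Suppose $M\ge C(d_{\mathcal F}(r)+\log(2/\delta))$. With probability at least $1-\delta$, for all $f,t$ with $\|f\|_t\ge r$, at least $cM$ coordinates of $S_t(f)$ exceed $c\|f\|_t/\sqrt M$.

**Remark 2.** For linear classes and Gaussian entries, a bound of this kind is the central estimate of [9], where a Rademacher version is conjectured. Corollary 1 gives that version, with unspecified absolute constants, for general classes.

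**Example 1 (Uncertainty of nonlinear models).** Let $\mathcal F$ consist of the differences of two models, multiplied by factors in $[0,1]$. A standard measure of uncertainty at a point $x$ is $\sup_f f(x)^2/(r^2+\|f\|_t^2)$. By Theorem 2, replacing the denominator by $\|rz_0+S_t(f)\|^2$ changes it by a factor $1+O(\varepsilon)$, for all $x$ and $t$. The agent may choose its inputs using these sketched values.

**Example 2 (Linear models).** Let $f(x)=\langle\theta,x\rangle$, with $\theta,x$ in the unit ball of $\mathbb R^p$. The self-normalized bound of [2] and Cauchy–Schwarz give $d_{\mathcal F}(1)\le 4+2p\log(1+T/p)$. This recovers the order found in [14].

**Example 3 (Binary classes and their convex hulls).** A $\{0,1\}$-valued class of Littlestone dimension $L$ has sequential Rademacher complexity $O(\sqrt{LT})$ [1]. Repeating each input and applying the central limit theorem gives $W=O(\sqrt{LT})$. Taking the convex hull does not change $W$. So $M=O(\varepsilon^{-2}(L+\log(2/\delta)))$ preserves all distances in the convex hull up to $\varepsilon\sqrt T$, whatever the horizon.

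For thresholds on the rationals, binary search produces an $f$ with $f_t=\mathbf 1\{g_t>0\}$ for all $t$. Hence $d_{\mathcal F}(\sqrt T)=T/(2\pi)$, and (3) with $r=\sqrt T$ needs $M=\Omega(T)$ for Gaussian columns. Fixed inputs would give only $T+1$ distinct vectors.

## 3 Technical ideas & details

We first work with fresh vectors $\xi_t\sim N(0,I_M)$. For real sequences $h,h'$ put
$$
Z(h)=\sum_{t\le T}h_t\xi_t,\qquad B(h,h')=\langle Z(h),Z(h')\rangle-M\langle h,h'\rangle,\qquad Q(h)=B(h,h).
$$
Suppose that rules $a^0=0,a^1,\dots,a^K$ approximate $f$ within $r_k=2^{-k}r$. The key step is to telescope the *residuals* $Q(f-a^k)$:
$$
Q(f)=2\sum_{k=1}^K B\Big(a^k-a^{k-1},\ f-\frac{a^k+a^{k-1}}2\Big)+Q(f-a^K). \tag{4}
$$
Ordinary chaining telescopes $Q(a^k)$. With only Sudakov's entropy bound, it pays the same amount at every scale and loses a logarithm. In (4) both arguments of $B$ are small. The second argument still ranges over the class, but it enters linearly, so we can bound it by the width itself. The $k$-th term will be of order $r_k\sqrt M\,W$, and these terms are summable.

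Since $\mathcal X^T$ is countable and $\mathbb R^T$ is separable, every supremum below can be restricted to a countable subclass. Such a subclass is an increasing union of finite classes of no larger width. We therefore assume in Sections 3.1–3.4 that $\mathcal F$ is finite, and write $W=W(\mathcal F)$. The tail bounds pass to the limit.

### 3.1 Value function and exponential supermartingale

Let $\phi_t=(f_t)_{f\in\mathcal F}\in\mathbb R^{\mathcal F}$. For $y\in\mathbb R^{\mathcal F}$ define
$$
U_T(x_{1:T},y)=\max_fy_f,\qquad U_{t-1}(x_{1:t-1},y)=\sup_{x_t}\ \mathbb E_{g\sim N(0,1)}U_t(x_{1:t},y+g\phi_t). \tag{5}
$$
We omit the inputs from the notation. Squares of vectors and shifts by scalars act coordinatewise.

By induction, $U_t$ is finite, convex and nondecreasing in $y$, and $U_t(y+s)=U_t(y)+s$ for scalars $s$. Its subgradients are therefore probability vectors. Choosing nearly optimal inputs in (5) shows that $U_0(0)\le W$.

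We use the dual form of Talagrand's transportation inequality [5, 23]. For Lipschitz $\psi$ and $g\sim N(0,1)$,
$$
\mathbb E\exp\Big(\inf_v\{\psi(g-v)+v^2/2\}\Big)\le\exp\mathbb E\psi(g). \tag{6}
$$

**Lemma 1 (Concentration above the width).** Let $g_t\sim N(0,1)$ be fresh, let $a$ be a predictable real sequence, and let $\rho,\ell>0$. With probability at least $1-e^{-\ell}$, every $f\in\mathcal F$ with $\|f-a\|\le\rho$ satisfies
$$
\sum_t(f_t-a_t)g_t\le W+\rho\sqrt{2\ell}.
$$
The same bound holds for the absolute value with probability at least $1-2e^{-\ell}$.

*Proof.* Fix $\lambda>0$ and put
$$
y_t=\sum_{s\le t}\Big[(\phi_s-a_s)g_s-\frac\lambda2(\phi_s-a_s)^2\Big].
$$
Given $\mathcal H_{t-1}$, let $\psi(g)=\lambda U_t(y_{t-1}+(\phi_t-a_t)g)$. For all real $h,v$ we have $hg-\lambda h^2/2\le h(g-v)+v^2/(2\lambda)$. Monotonicity of $U_t$ gives
$$
\lambda U_t(y_t)\le\inf_v\{\psi(g_t-v)+v^2/2\}.
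$$
Moreover $\mathbb E_g\psi(g)=\lambda\mathbb E_gU_t(y_{t-1}+g\phi_t)\le\lambda U_{t-1}(y_{t-1})$. By (6), $\exp(\lambda U_t(y_t))$ is a supermartingale.

Markov's inequality now gives $\max_fy_{T,f}\le W+\ell/\lambda$ with probability at least $1-e^{-\ell}$. Take $\lambda=\sqrt{2\ell}/\rho$. For the absolute value, apply the result also to $-g$. ∎

**Lemma 2 (Crude bound).** Let $a$ be predictable and $\rho,\ell>0$. With probability at least $1-e^{-\ell}$, every $f$ with $\|f-a\|\le\rho$ satisfies
$$
\|Z(f-a)\|\le2\big(W+\rho\sqrt{2\ell+4M}\big).
$$

*Proof.* Take a $1/2$-net of the unit sphere with at most $5^M$ points. For each $u$ in the net, apply Lemma 1 to $g_t=\langle u,\xi_t\rangle$ at level $\ell+M\log5$. ∎

### 3.2 A sequential Sudakov inequality

The approximations in (4) must be rules, so they cannot look at future inputs. We build them from an online denoiser.

**Lemma 3 (Online denoiser).** For each $\lambda>0$ there are bounded Borel maps $D_t(x_{1:t},o_{1:t})$ with the following property. Fix any $f\in\mathcal F$ and any input sequence. If $o_t=f_t+g_t/\lambda$ with independent $g_t\sim N(0,1)$, then
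$$
\mathbb E\sum_t(D_t-f_t)^2\le2W/\lambda .
$$

*Proof.* Let $\pi_t$ be the subgradient of least norm of $U_t$ at the point $\lambda\sum_{s\le t}(\phi_so_s-\phi_s^2/2)$. Put $D_t=\langle\pi_t,\phi_t\rangle$. That point differs by a scalar shift from
$$
y_t=\sum_{s\le t}\Big[\phi_sg_s-\frac\lambda2(\phi_s-f_s)^2\Big],
$$
so $\pi_t$ is also a subgradient at $y_t$. Convexity and Jensen's inequality give
$$
U_t(y_{t-1}+\phi_tg_t)\ge U_t(y_t)+\frac\lambda2\big\langle\pi_t,(\phi_t-f_t)^2\big\rangle\ge U_t(y_t)+\frac\lambda2(D_t-f_t)^2 .
$$
By (5), the left side has mean at most $\mathbb EU_{t-1}(y_{t-1})$. Sum over $t$, and use $U_0(0)\le W$ and $\mathbb EU_T(y_T)\ge\mathbb E\sum_tf_tg_t=0$. ∎

**Theorem 3 (Sequential Sudakov inequality).** Let $r>0$, $w\ge\max(W,r)$ and $r_k=2^{-k}r$. For each $k\ge0$ there is a probability distribution $\mu_k$ on rules such that
$$
\mu_k\{a:\|f-a\|\le r_k\}\ge\exp(-90w^2/r_k^2)
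$$
for every $f\in\mathcal F$ and every input sequence along which $\|f\|\le r$.

*Proof.* Let $\mu_0$ be the point mass at the zero rule. For $k\ge1$ put $\lambda=4w/r_k^2$. Draw $a\sim\mu_{k-1}$ and an independent $\eta\sim N(0,I_T)$. Feed the denoiser the values $o_t=a_t+\eta_t/\lambda$. Given $a$ and $\eta$, its output $a'$ is a rule. Let $\mu_k$ be the law of $a'$.

Fix $f$, the inputs, and an $a$ with $\|f-a\|\le2r_k$. Let $E$ be the event $\{\|f-a'\|\le r_k\}$. If $\eta$ had law $N(\lambda(f-a),I_T)$, then Lemma 3 and Markov's inequality would give $E$ probability at least $1/2$. The density of that law with respect to $N(0,I_T)$ has second moment $\exp(\lambda^2\|f-a\|^2)$. By Cauchy–Schwarz,
$$
\mathbb P_\eta(E)\ge\tfrac14\exp(-64w^2/r_k^2)\ge\exp(-65w^2/r_k^2).
$$
Multiply these bounds over the scales and use $65\sum_{j\le k}r_j^{-2}\le90r_k^{-2}$. ∎

### 3.3 Products with one predictable sequence

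In $B(b,h)$, the coefficient of $h_t$ involves $\langle Z(b),\xi_t\rangle$, which depends on the future. We handle this by revealing a noisy copy of $Z(b)$ at time zero.

**Lemma 4 (Product lemma).** Let $a,b$ be predictable real sequences with $\|b\|\le\rho$ almost surely, and let $\ell\ge1$. With probability at least $1-10e^{-\ell}$, every $f\in\mathcal F$ with $\|f-a\|\le\rho$ satisfies
$$
|B(b,f-a)|\le C\rho\,(\sqrt M+\sqrt\ell)\,(W+\rho\sqrt\ell).
$$

*Proof.* Divide $b$ by $\rho$, so that $\|b\|\le1$. Put $v_t=2-\sum_{s\le t}b_s^2\in[1,2]$ and $Z_t=\sum_{s\le t}b_s\xi_s$. Take $\xi'\sim N(0,I_M)$ independent of $\mathcal H_T$, and set
$$
G=Z(b)+\sqrt{v_T}\,\xi' .
$$
Backward induction shows that $G\sim N(Z_t,v_tI)$ given $\mathcal H_t$. In particular, $\|G\|^2/2\sim\chi_M^2$. Given $\mathcal H_{t-1}$, the pair $(\xi_t,G)$ is jointly Gaussian. So, for the filtration $\mathcal H_t'=\mathcal H_t\vee\sigma(G)$,
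$$
\xi_t\mid\mathcal H_{t-1}'\ \sim\ N\Big(\frac{b_t(G-Z_{t-1})}{v_{t-1}},\ \frac{v_t}{v_{t-1}}I\Big).
$$

Define
$$
u=\frac G{\|G\|},\qquad g_t=\langle u,\xi_t\rangle-\frac{b_t\|G\|}2,\qquad m_t=\sum_{s\le t}b_sg_s .
$$
Then $\langle u,G-Z_{t-1}\rangle=v_{t-1}\|G\|/2-m_{t-1}$. Given $\mathcal H'_{t-1}$, the variable $g_t$ is therefore normal with mean $-b_tm_{t-1}/v_{t-1}$ and variance $v_t/v_{t-1}$.

Write $\varphi_v$ for the $N(0,v)$ density. Completing the square shows that this conditional law has density $\varphi_{v_t}(m_t)/\varphi_{v_{t-1}}(m_{t-1})$ with respect to $N(0,1)$. The product of the reciprocal densities defines a probability measure $\mathbb P'$ under which $g$ is a fresh $N(0,1)$ sequence for $(\mathcal H'_t)$. The product telescopes, and
$$
\frac{d\mathbb P}{d\mathbb P'}=\frac{\varphi_{v_T}(m_T)}{\varphi_2(0)}\le\sqrt2 .
$$
The inputs and $a$ remain predictable. Apply Lemma 1 under $\mathbb P'$. Outside an event of $\mathbb P$-probability $2\sqrt2e^{-\ell}$, every $h=f-a$ with $\|h\|\le\rho$ satisfies $|\sum_th_tg_t|\le W+\rho\sqrt{2\ell}$.

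By the definition of $g$,
$$
\langle G,Z(h)\rangle-M\langle b,h\rangle=\|G\|\sum_th_tg_t+\Big(\frac{\|G\|^2}2-M\Big)\langle b,h\rangle .
$$
Outside an event of probability $2e^{-\ell}$, we have $|\|G\|^2/2-M|\le2\sqrt{M\ell}+2\ell$ [11]. The right side is then at most $C(\sqrt M+\sqrt\ell)(W+\rho\sqrt\ell)$ in absolute value.

The same argument applies with $-\xi'$ in place of $\xi'$. The two versions of $G$ average to $Z(b)$, which gives the bound on $B(b,h)$. The total failure probability is at most $2(2\sqrt2+2)e^{-\ell}$. ∎

### 3.4 Proof of Theorem 1

Fix $r>0$ and $q\ge1$, and put $w=W+r\sqrt q$.

**Claim 1.** With probability at least $1-e^{-q}$, every $f\in\mathcal F$ with $\|f\|\le r$ satisfies $|Q(f)|\le C(\sqrt M\,rw+w^2)$.

*Proof of Claim 1.* Let $r_k=2^{-k}r$ and $\ell_k=w^2/r_k^2$, so that $\ell_k\ge4^kq$. Let $K$ be the least $k\ge0$ with $\ell_k\ge M$. Then $r_K\sqrt M\le w$, and $\ell_k\le4M$ for $1\le k\le K$. Take $\mu_0,\dots,\mu_K$ from Theorem 3.

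For a given outcome of the environment, make the following definitions.

- For $1\le k\le K$, a pair of rules $(a,a')$ is *bad at level $k$* if the conclusion of Lemma 4 fails with center $(a+a')/2$, with $b=(a'-a)^{(3r_k)}$, with $\rho=3r_k$ and with $\ell=200\ell_k$.
- A rule $a$ is *bad at the end* if the conclusion of Lemma 2 fails with $\rho=r_K$ and $\ell=200\ell_K$.

Fixed rules give predictable sequences, so both lemmas apply to them. By Fubini's theorem and Markov's inequality,
$$
(\mu_{k-1}\otimes\mu_k)(\text{bad at level }k)\le e^{-190\ell_k}\ \ (1\le k\le K),\qquad \mu_K(\text{bad at the end})\le e^{-190\ell_K}, \tag{7}
$$
except on an event of probability at most $10\sum_{k\ge1}e^{-10\ell_k}+e^{-10\ell_K}\le e^{-q}$.

Fix an outcome satisfying (7), and any $f$ with $\|f\|\le r$ along the realized inputs. Let $\nu_k$ be $\mu_k$ conditioned on $\{a:\|f-a\|\le r_k\}$. By Theorem 3, $\nu_k\le e^{90\ell_k}\mu_k$.

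Draw $a^k\sim\nu_k$ independently. The probability that some consecutive pair is bad at its level, or that $a^K$ is bad at the end, is at most
$$
\sum_{k\ge1}e^{-10\ell_k}+e^{-100\ell_K}<1 .
$$
So there is a chain $a^0=0,a^1,\dots,a^K$ with $\|f-a^k\|\le r_k$ and nothing bad.

For this chain $\|a^k-a^{k-1}\|\le3r_k$, so stopping at radius $3r_k$ has no effect. Also $\|f-(a^k+a^{k-1})/2\|\le3r_k$. Since $r_k\sqrt{\ell_k}=w$ and $\ell_k\le4M$, the $k$-th term of (4) is at most $Cr_k\sqrt M\,w$ in absolute value. Finally,
$$
|Q(f-a^K)|\le\|Z(f-a^K)\|^2+Mr_K^2\le Cw^2 .
$$
Summing in (4) proves the claim. ∎

**Claim 2.** For admissible columns, with probability at least $1-e^{-q}$, all $f,t$ with $\|f\|_t\le r$ satisfy
$$
\big|\|S_t(f)\|^2-\|f\|_t^2\big|\le Cc_0\Big(\frac{rw}{\sqrt M}+\frac{w^2}M\Big). \tag{8}
$$

*Proof of Claim 2.* For $t=T$, case (G) is Claim 1 with $\xi_t=\sqrt Mz_t$. Case (U) is deduced from it in Appendix A.

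To cover all times, add an input $\bot$ from which point on every rule outputs zero. This does not increase the width, by optional stopping for the submartingale $\max_f\sum_{s\le t}f_sg_s$. Let $\tau$ be the first time at which (8) fails for some $f$ with $\|f\|_\tau\le r$. Play $\bot$ from time $\tau+1$ onwards. The new inputs are predictable, and any violation persists until time $T$. The result for $t=T$ therefore bounds $\mathbb P(\tau\le T)$. ∎

*Proof of Theorem 1.* Take $q=1+\log(2/\delta)$. For each $j\ge0$, apply Claim 2 with $(2^{-j}r,\,q+j)$ in place of $(r,q)$. The total failure probability is at most $\delta$, and $W+2^{-j}r\sqrt{q+j}\le w$.

Put $\beta=w/\sqrt M$. If $0<\|f\|_t\le r$, choose $j$ with $2^{-j-1}r<\|f\|_t\le2^{-j}r$. This gives
$$
\big|\|S_t(f)\|^2-\|f\|_t^2\big|\le Cc_0(\beta\|f\|_t+\beta^2).
$$
If $\|f\|_t\ge\beta$, divide by $\|S_t(f)\|+\|f\|_t$. Otherwise use $|A-A'|\le|A^2-A'^2|^{1/2}$ for $A,A'\ge0$. Both cases give (2), and the case $\|f\|_t=0$ is trivial. ∎

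### 3.5 Proof of Theorem 2

*Sufficiency.* Consider the rules on times $0,\dots,T$ of the form $(\alpha r,f^{(r)})$, with $\alpha\in[0,1]$ and $f\in\mathcal F$. Their norms are at most $\sqrt2r$, and their width is at most $r+W(\mathcal F_r)$. By Theorem 1, with probability at least $1-\delta$ all their norms are preserved at all times up to $\varepsilon r/3$.

Given $f$ and $t$, put $\alpha=r/\max(r,\|f\|_t)$. Then $\alpha f\in\mathcal F$, and it agrees with $(\alpha f)^{(r)}$ up to time $t$. The vector $\alpha(r,f_1,\dots,f_t)$ has norm at least $r$, so its norm is preserved within a factor $1\pm\varepsilon/3$. Divide by $\alpha$ and square.

*Necessity.* At $t=0$, (3) says that $|\|z_0\|^2-1|\le\varepsilon$. The standard bound $\mathbb P(\chi^2_M>(1+\varepsilon)M)\ge ce^{-CM\varepsilon^2}$ gives
$$
\varepsilon^2M\ge c\log(1/\delta). \tag{9}
$$

Write $W_r=W(\mathcal F_r)$, which is at most $r\sqrt T$. Choose an environment in Definition 3 such that
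$$
Y=\sup_f\sum_tf^{(r)}_tg_t
$$
has mean at least $W_r-r/10$. Integrating the tail in Lemma 1 gives $\mathbb E(Y-W_r)_+\le r\sqrt{\pi/2}$. Hence $\mathbb E(W_r-Y)_+\le3r/2$, and
$$
\mathbb P(Y\ge W_r-3r)\ge1/2. \tag{10}
$$

Independently draw $z_0\sim N(0,I/M)$ and $\xi_t\sim N(0,I)$. Put $u=z_0/\|z_0\|$ and
$$
z_t=M^{-1/2}\big(g_tu+(I-uu^\top)\xi_t\big).
$$
Both $(z_0,z_1,\dots,z_T)$ and $(-z_0,z_1,\dots,z_T)$ are fresh Gaussian sequences in the enlarged filtration. With probability at least $1-2\delta$, both satisfy (3). Subtracting the two statements gives
$$
4r\,|\langle z_0,S_t(f)\rangle|\le2\varepsilon(r^2+\|f\|_t^2). \tag{11}
$$
For each $f$, take the last $t\ge0$ with $\|f\|_t\le r$. Since $\|z_0\|^2\ge1/2$, we obtain $Y\le\varepsilon r\sqrt{2M}$.

This event intersects the one in (10). Therefore $d_{\mathcal F}(r)\le(3+\varepsilon\sqrt{2M})^2$, which is at most $C\varepsilon^2M$ by (9). ∎

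## 4 Conclusions

The sequential Gaussian width governs random projection on adaptive inputs, as the Gaussian width does on fixed ones. Any bound on it, including those developed for online learning, now gives an embedding theorem with only a constant loss.

Three questions remain. We do not know whether Gordon's sharp constant survives adaptivity. Our lower bound concerns Gaussian columns, and unit-norm columns can do better on very sparse rules. Finally, a regret bound for a nonlinear ensemble needs an analysis of its training procedure in addition to the properties of the sketch proved here.

## A From Gaussian to unit-norm columns

We prove (8) at time $T$ in case (U), using the following strengthening of Talagrand's comparison theorem [22].

**Theorem 4 (van Handel [6]).** There is an absolute constant $\kappa$ with the following property. If $X\in\mathbb R^M$ satisfies $\mathbb Ee^{\langle v,X\rangle}\le e^{\|v\|^2/2}$ for all $v$, then $\mathbb E\psi(X)\le\mathbb E\psi(\kappa\xi)$ for every convex $\psi$, where $\xi\sim N(0,I_M)$.

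By Strassen's theorem [21], there is then a coupling with $X=\kappa\,\mathbb E[\xi\mid X]$. It can be chosen measurably when the law of $X$ depends on a parameter [12]. For uniform vectors on the sphere or the cube these results are unnecessary: take $X$ proportional to $\xi/\|\xi\|$ or to the signs of $\xi$.

Apply the coupling to $X=\sqrt{M/c_0}\,z_t$ conditionally on $\mathcal H_{t-1}$. Generate each $\xi_t$ with new randomness independent of $\mathcal H_T$, and draw independent uniform signs $\sigma_t$. Add these variables to the filtration at time $t$. Then both $(\xi_t)$ and $(\sigma_t\xi_t)$ are fresh standard Gaussian sequences. Given $\mathcal H_T$, the $\xi_t$ are independent with means $\kappa^{-1}\sqrt{M/c_0}\,z_t$.

Let $Q$ and $Q'$ be the quadratic forms of these two sequences. As in the usual decoupling arguments [7], the signs serve to remove the diagonal: the diagonal terms cancel in $Q-Q'$, and the other terms of $Q'$ have conditional mean zero. Since $\|z_t\|=1$,
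$$
\|S_T(f)\|^2-\|f\|^2=\sum_{s\ne t}f_sf_t\langle z_s,z_t\rangle=\frac{\kappa^2c_0}M\,\mathbb E\big[Q(f)-Q'(f)\mid\mathcal H_T\big].
$$

Integrating the tail in Claim 1 shows that $\sup_{\|f\|\le r}|Q(f)|$ has $L^q$ norm at most $C(\sqrt M\,rw+w^2)$. The same holds for $Q'$. The set $\{f:\|f\|\le r\}$ is $\mathcal H_T$-measurable, so conditional Jensen's inequality gives
$$
\Big\|\sup_{\|f\|\le r}\big|\|S_T(f)\|^2-\|f\|^2\big|\Big\|_{L^q}\le Cc_0\Big(\frac{rw}{\sqrt M}+\frac{w^2}M\Big).
$$
Here an empty supremum is zero. A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. ∎

## B Proof of Corollary 1

We show that the sketch is incompressible in the sense of [24] and has a small coordinate sum. Since $\mathcal F$ is star-shaped, it suffices to treat $\|f\|_t=r$. Put $s=S_t(f)/r$. Let $m=\lceil\alpha M\rceil$ for a small absolute constant $\alpha$.

Choose $\alpha$ first, and then take the constant in the hypothesis large. With probability at least $1-\delta$, the following hold for all such $f,t$:
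$$
\tfrac12\le\|s\|\le2,\qquad\max_{|J|=m}\|s_J\|\le\tfrac14,\qquad\Big|\sum_js_j\Big|\le\tfrac14\sqrt m. \tag{12}
$$

The first bound is Theorem 1 for $\mathcal F_r$. For the second, apply Theorem 1 to the admissible columns $\sqrt{M/m}\,(z_t)_J$ and take a union bound over $J$. This gives
$$
\|s_J\|\le C\sqrt{\frac{d_{\mathcal F}(r)+\log(2/\delta)+m\log(eM/m)}M}\le\frac14 .
$$

For Gaussian entries, the third bound is Lemma 1 with $g_t=\sum_jz_{t,j}$, made uniform in time as in Claim 2. For sign entries, draw an independent uniform $\sigma\in\{\pm1\}^M$ and multiply every $z_t$ coordinatewise by $\sigma$. Apply Theorem 2 with $z_0=\sigma/\sqrt M$ and with $z_0=-\sigma/\sqrt M$, taking $\varepsilon=\sqrt\alpha/4$. Subtracting as in (11) gives $|\sum_js_j|\le\varepsilon\sqrt M$.

Now let $J$ index the $m$ coordinates of $s$ that are largest in absolute value. By (12), $\|s_{J^c}\|^2\ge3/16$ and $\|s_{J^c}\|_\infty\le1/(4\sqrt m)$. Hence $\|s\|_1\ge3\sqrt m/4$, and the positive coordinates sum to at least $\sqrt m/4$.

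Positive coordinates that are at most $\sqrt m/(8M)$ contribute at most $\sqrt m/8$. If $n$ coordinates are larger, Cauchy–Schwarz gives $2\sqrt n\ge\sqrt m/8$. So at least $\alpha M/256$ coordinates exceed $\sqrt\alpha/(8\sqrt M)$. ∎
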